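\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\wm}{\stackrel{w}{\succeq}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Rigidity of hazard rate comparisons for series and parallel systems with proportional odds components and a shared frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Components following the proportional odds model are coupled through the Archimedean generator of a frailty $V$. We ask for which $V$ weak supermajorization of the odds ratios orders series systems by hazard rate, and parallel systems by reversed hazard rate. If $V$ has no atoms, the series comparison holds for all system sizes exactly when $V$ is Mittag-Leffler, and the parallel comparison holds exactly when $V$ is exponential. If the support of $V$ has least point $v>0$, then already for two components the series comparison confines it to $\{v,2v\}\cup[3v,\infty)$, and the parallel comparison confines it to $\{v\}\cup[2v,\infty)$. These restrictions are also sufficient when $E(V/v-1)^3\le 1/8$. This determines the possible supports of frailties for which a comparison holds at all sizes.
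\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be the lifetimes of $n$ components. A series system built from them lives for the time $X_{1:n}=\min_i X_i$, and a parallel system for the time $X_{n:n}=\max_i X_i$. For independent components, the hazard rate of a series system is the sum of the component hazard rates, so improving a component lowers it. Under dependence this can fail. We study when it remains true in the proportional odds (PO) model.

Fix an absolutely continuous baseline lifetime distribution $F$, with survival function $\bar F$ and odds function $\tau=\bar F/F$. In the PO model \cite{benn,mo97}, a component with odds ratio $\alpha>0$ has odds function $\alpha\tau$. Its survival and distribution functions are
\[
\bar F_\alpha(x)=\frac{\alpha\tau(x)}{1+\alpha\tau(x)},\qquad F_\alpha(x)=\frac{1}{1+\alpha\tau(x)}.
\]
Dependence is described by an Archimedean copula $K_\varphi(u_1,\ldots,u_n)=\varphi(\sum_i\phi(u_i))$, where $\phi=\varphi^{-1}$. A generator $\varphi$ yields a copula in every dimension exactly when $\varphi(t)=Ee^{-tV}$ for a positive random variable $V$, called the frailty \cite{kimb,mo88}. Two families will be important here. The generators
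\begin{equation}\label{ml}
\varphi(t)=\frac1{1+ct^a},\qquad c>0,\quad 0<a\le1,
\end{equation}
belong to the Mittag-Leffler laws \cite{pillai}. These laws are absolutely continuous with support $[0,\infty)$, and $a=1$ gives the exponential law. The generators
\begin{equation}\label{amh}
\varphi(t)=\frac{1-\theta}{e^t-\theta},\qquad 0\le\theta<1,
\end{equation}
belong to the geometric laws and give the Ali--Mikhail--Haq copulas \cite{amh}.

For independent PO components, Kundu, Hazra and Nanda \cite{khn} proved that weak supermajorization of the odds ratios orders series systems by hazard rate. Panja, Kundu and Pradhan \cite{pkp} introduced Archimedean dependence into this problem. They obtained the usual stochastic order for series systems under any common generator. Their hazard rate and reversed hazard rate statements (Theorems 3.3 and 4.2 there) follow work of Li and Li \cite{lili} on proportional hazards and assume that $\varphi$ is log-concave. A Laplace transform is log-convex, so independence is the only frailty model meeting this assumption. Later work treats the dispersive and star orders \cite{pkp2}, and the usual stochastic order for wider classes of margins and systems \cite{aho,torr}. General criteria for preserving the hazard rate order, in terms of distortion functions, are given by Navarro et al.\ \cite{nav}. Navarro and Mulero \cite{nm} observed that some hazard rate comparisons between system structures fail under a gamma frailty. To our knowledge, it has not been asked which frailties permit the two comparisons of \cite{pkp}.

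The answer depends on the least point $v_0$ of the support of $V$. When $v_0=0$, the series comparison holds for all $n$ only for the generators (\ref{ml}), and the parallel comparison holds only for $a=1$. For a fixed $n$, the series comparison forces $1/\varphi$ to lie within $1/(n^a-1)$ of some $1+ct^a$, and this constant is optimal for $a=1$. When $v_0>0$, the frailty must have an atom at $v_0$, followed by one gap for parallel systems and two gaps for series systems. The gaps suffice under a third moment bound, and both comparisons hold for all the generators (\ref{amh}). The gaps alone do not suffice in general, and beyond these cases we do not describe the admissible weights on a given support.

Section 2 reduces the comparisons to inequalities for the generator. Series systems are treated in Section 3 and parallel systems in Section 4. Section 5 applies the results to standard frailty distributions.

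\section{Preliminaries}

Increasing and decreasing are meant in the weak sense, and $n\ge2$ throughout.

\begin{definition}\normalfont
For $\ba,\bb\in(0,\infty)^n$, write $\ba\le\bb$ if $\alpha_i\le\beta_i$ for all $i$. Write $\ba\wm\bb$ (weak supermajorization) if, for each $j$, the sum of the $j$ smallest coordinates of $\ba$ is at most the corresponding sum for $\bb$.
\end{definition}

\begin{definition}\normalfont \cite{ss}
We write $X\le_{hr}Y$, $X\le_{rhr}Y$ or $X\le_{lr}Y$ if, respectively, $\bar F_Y/\bar F_X$, $F_Y/F_X$ or the density ratio $f_Y/f_X$ is increasing. The last order implies the first.
\end{definition}

Let the vectors $X$ and $Y$ have PO margins with a common baseline, odds ratios $\ba$ and $\bb$, and a common generator $\varphi$. We use the system distributions of \cite{pkp},
\[
\bar F_{X_{1:n}}=\varphi\Big(\sum_i\phi(\bar F_{\alpha_i})\Big),\qquad
F_{X_{n:n}}=\varphi\Big(\sum_i\phi(F_{\alpha_i})\Big).
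\]
Thus $K_\varphi$ is the survival copula for series systems and the copula for parallel systems.

\begin{definition}\normalfont
We say that $\varphi$, or $V$, has the property
\begin{itemize}
\item[$(M_n)$] if $\ba\le\bb$ implies $X_{1:n}\le_{hr}Y_{1:n}$;
\item[$(S_n)$] if $\ba\wm\bb$ implies $X_{1:n}\le_{hr}Y_{1:n}$;
\item[$(P_n)$] if $\ba\wm\bb$ implies $X_{n:n}\le_{rhr}Y_{n:n}$.
\end{itemize}
\end{definition}

Rescaling $V$ changes neither the copula nor these properties.

\begin{lem}\label{schur} {\normalfont\cite[3.A.4 and 3.A.8]{moa}}
Let $\zeta$ be symmetric and continuously differentiable on $(0,\infty)^n$. Then $\zeta(\ba)\ge\zeta(\bb)$ for all $\ba\wm\bb$ if and only if $\partial_i\zeta\le0$ and $(\alpha_i-\alpha_j)(\partial_i\zeta-\partial_j\zeta)\ge0$ everywhere, for all $i,j$.
\end{lem}

On $(0,\infty)$ define
\[
y=\frac{1-\varphi}{\varphi},\qquad h=-\frac{\varphi'}{\varphi},\qquad k=-\frac{h'}{h},\qquad w=\frac{1-\varphi}{h}=\frac y{y'}.
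\]
The function $-w$ is the function $\varphi(1-\varphi)/\varphi'$ of \cite{pkp}. Differentiation gives
\begin{equation}\label{wp}
w'=\varphi+kw,\qquad w''=-h\varphi+kw'+k'w.
\end{equation}
Let $E_t$ denote expectation under the law of $V$ reweighted by $e^{-tV}/\varphi(t)$. Let $\sigma^2(t)$ and $\mu_3(t)$ be the second and third central moments of this law. Then
\begin{equation}\label{mom}
h(t)=E_tV,\qquad k=\sigma^2/h\ge0,\qquad k'=k^2-\mu_3/h.
\end{equation}
So $h$ is decreasing, and its limit is $v_0$ because $-t^{-1}\log\varphi(t)\to v_0$. It follows that $w(0+)=0$ and $w'>0$. Convexity of $\varphi$ gives $1-\varphi(t)\ge-t\varphi'(t)$, that is,
\begin{equation}\label{low}
w(t)\ge t\varphi(t).
\end{equation}
For $\bz\in(0,\infty)^n$ put
\[
S=\sum_i z_i,\qquad R(\bz)=h(S)\sum_i w(z_i),\qquad \kappa=\kappa(\bz)=k(S)\sum_i w(z_i).
\]
Up to a factor depending on the baseline, $R$ is the expression for the system hazard rate used in \cite{pkp}.

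\begin{lem}\label{crit}
\begin{enumerate}
\item[(i)] $(M_n)$ holds if and only if $R$ is increasing in each coordinate, that is, $w'(z_1)\ge\kappa(\bz)$ for all $\bz$.
\item[(ii)] $(S_n)$ holds if and only if $(M_n)$ holds and, for all $\bz$ with $z_1\le z_2$,
\begin{equation}\label{cs}
y(z_1)w(z_1)\{w'(z_1)-\kappa\}\le y(z_2)w(z_2)\{w'(z_2)-\kappa\}.
\end{equation}
\item[(iii)] $(P_n)$ holds if and only if $(M_n)$ holds and, for all $\bz$ with $z_1\le z_2$,
\begin{equation}\label{cp}
\frac{w(z_1)}{y(z_1)}\{w'(z_1)-\kappa\}\ge \frac{w(z_2)}{y(z_2)}\{w'(z_2)-\kappa\}.
\end{equation}
\item[(iv)] Each property for $n+1$ components implies the same property for $n$ components.
\end{enumerate}
\end{lem}
\pf Both system distributions depend on $x$ only through $\tau$, which decreases continuously through all of $(0,\infty)$. Also
\[
\partial R/\partial z_i=h(S)\{w'(z_i)-\kappa\}.
\]
For a series system put $z_i=\phi(\bar F_{\alpha_i})$, so that $y(z_i)=1/(\alpha_i\tau)$. Since $w=y/y'$,
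\[
\frac{\partial\log\bar F_{X_{1:n}}}{\partial\log\tau}=R(\bz),\qquad \frac{\partial z_i}{\partial\alpha_i}=-\tau\, y(z_i)w(z_i).
\]
Hence $X_{1:n}\le_{hr}Y_{1:n}$ means that, for every $\tau$, the value of $R$ at $\ba$ is at least its value at $\bb$. This gives (i), and Lemma \ref{schur} gives (ii).

For a parallel system put $z_i=\phi(F_{\alpha_i})$, so that $y(z_i)=\alpha_i\tau$. Now
\[
\frac{\partial\log F_{X_{n:n}}}{\partial\log\tau}=-R(\bz),\qquad \frac{\partial z_i}{\partial\alpha_i}=\tau\,\frac{w(z_i)}{y(z_i)},
\]
and Lemma \ref{schur} applied to $-R$ gives (iii). For (iv), let $z_{n+1}\to0$ in these inequalities.\eop

In particular, the three properties do not depend on the baseline.

\section{Series systems with PO components and a shared frailty}

We start with frailties that take arbitrarily small values. For these, the weakest property $(M_n)$ almost determines the generator.

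\begin{thm}\label{main}
Suppose that $v_0=0$ and that $(M_n)$ holds for some $n\ge2$. Then there are $a\in(0,1]$ and $c>0$, depending only on $\varphi$, such that $y(t)/t^a$ decreases to $c$ and
\begin{equation}\label{sand}
1+ct^a\le\frac1{\varphi(t)}\le 1+ct^a+\frac1{n^a-1},\qquad t>0.
\end{equation}
If $EV<\infty$, then $a=1$.
\end{thm}
\pf Here $h\to0$ and $w\to\infty$. By Lemma \ref{crit}, $(M_2)$ holds, so
\begin{equation}\label{m2}
w'(z)\ge k(z+s)\{w(z)+w(s)\},\qquad z,s>0.
\end{equation}
Fix $z$ and let $s\to\infty$. Then (\ref{m2}) shows that $k\to0$. Hence $h(s)/h(s+z)=\exp\int_s^{s+z}k\to1$, and therefore
\begin{equation}\label{slow}
w(s+z)/w(s)\to1\qquad(s\to\infty).
\end{equation}
Using this in (\ref{m2}) gives $\limsup_{t\to\infty}k(t)w(t)\le w'(z)$ for every $z$. Since $w'=\varphi+kw$, we conclude that
\begin{equation}\label{theta}
\lim_{t\to\infty}w'(t)=\inf_{t>0}w'(t)=:\Theta<\infty.
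\end{equation}

Next, write $R(\bz)=\{1-\varphi(S)\}\sum_iw(z_i)/w(S)$. By (\ref{slow}), this tends to $1$ as $z_1\to\infty$ with the other coordinates fixed. As $R$ is increasing in $z_1$,
\begin{equation}\label{r1}
R(\bz)\le1,
\end{equation}
both for $n$ components and for two.

We claim that $\Theta\ge1$. Suppose instead that $\Theta<\Theta'<1$. For large $t$ we have $w(t)\le\Theta't$, so $y'/y\ge1/(\Theta't)$ and $y(t)\ge Ct^{1/\Theta'}$ with $C>0$. Thus $w/y\to0$. Since $1/h=w+w/y$, inequality (\ref{r1}) for two components reads
\[
w(s)\le w(z+s)-w(z)+\frac{w(z+s)}{y(z+s)}.
\]
Letting $z\to\infty$ gives $w(s)\le\Theta s$, which contradicts (\ref{low}) for small $s$.

Put $a=1/\Theta\in(0,1]$. By (\ref{theta}), $w(t)\ge t/a$ and $w(t)/t\to1/a$. As $(\log y)'=1/w$, the ratio $y(t)/t^a$ decreases to some $c\ge0$, and $y(nt)/y(t)\to n^a$. The first of these facts gives the lower bound in (\ref{sand}). For the upper bound, (\ref{r1}) yields
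\[
\frac{d}{dt}\log\{y(t)\varphi(nt)\}=\frac{1-R(t,\ldots,t)}{w(t)}\ge0.
\]
So $y(t)/\{1+y(nt)\}$ increases to its limit $n^{-a}$, and $y(t)\le n^{-a}\{1+y(nt)\}$. Iterating $J$ times,
\[
y(t)\le\sum_{j=1}^Jn^{-ja}+n^{-Ja}y(n^Jt)\longrightarrow\frac1{n^a-1}+ct^a\qquad(J\to\infty).
\]
Since $y$ is unbounded, $c>0$. Finally, if $EV<\infty$, then $y(t)/t\to EV$ as $t\to0$, and $y(t)\ge ct^a$ forces $a=1$.\eop

\begin{coro}\label{mlc}
If $v_0=0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $(M_n)$ holds for all $n$.
\item[(ii)] $(S_n)$ holds for all $n$.
\item[(iii)] For all $n$, $\ba\wm\bb$ implies $X_{1:n}\le_{lr}Y_{1:n}$.
\item[(iv)] $V$ has a Mittag-Leffler law (\ref{ml}).
\end{enumerate}
\end{coro}
\pf Clearly (iii) implies (ii), and (ii) implies (i). Letting $n\to\infty$ in (\ref{sand}) shows that (i) implies (iv). Under (iv), $y(\sum_iz_i)=(\sum_iy(z_i)^{1/a})^a$. Hence $X_{1:n}$ follows the PO model with odds ratio $\alpha_*=(\sum_i\alpha_i^{-1/a})^{-a}$. This is the familiar closure of multivariate logistic and Pareto laws under minima; see \cite{arnold}. By Lemma \ref{schur}, $\ba\wm\bb$ gives $\alpha_*\le\beta_*$. The density ratio is $(\beta_*/\alpha_*)\{(1+\alpha_*\tau)/(1+\beta_*\tau)\}^2$, which is increasing in $x$.\eop

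The next theorem shows that no finite system size is enough in Corollary \ref{mlc}. It also shows that the constant in (\ref{sand}) cannot be lowered when $a=1$.

\begin{thm}\label{sharp}
Let $n\ge2$, $\varepsilon=1/(n-1)$ and
\[
\frac1{\varphi(t)}=1+t+\frac{\varepsilon t}{4+t}.
\]
Then $V$ is a mixture of two exponential laws. It has the property $(S_n)$ but not $(M_{n+1})$.
\end{thm}
\pf We have $\varphi(t)=(4+t)/\{t^2+(5+\varepsilon)t+4\}$. The denominator is positive at $0$ and negative at $-4$. So it has two negative roots, one on each side of $-4$, and both partial fractions have positive coefficients. This proves the first assertion. Since $y(t)-t\to1/(n-1)>1/n$, Theorem \ref{main} rules out $(M_{n+1})$.

Put $b(t)=t/(4+t)$. Then
\[
y'\ge1,\qquad y-ty'=\varepsilon b^2,\qquad -y''=\frac{8\varepsilon}{(4+t)^3}=\frac{2\varepsilon(1-b)}{(4+t)^2}.
\]
Thus $w(t)=t+\eta(t)$, where $\eta=\varepsilon b^2/y'$ is increasing and at most $1$. In the next two displays, $y$, $b$ and their derivatives are evaluated at $S$. We have
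\[
\sum_iw(z_i)\le S+n\eta(S)=\frac{y+b^2}{y'},\qquad k(S)=\frac{y'}{1+y}-\frac{y''}{y'}.
\]
Using $1+y\le4+S$ and $2(y+b^2)\le2(S+2)=(1+b)(4+S)$, we get
\[
\kappa\le1-\frac{1-b^2}{1+y}+\frac{2(1-b)(y+b^2)}{(4+S)^2}\le1.
\]
As $w'\ge1$, the property $(M_n)$ holds. Further, $w'-1=-yy''/y'^2$, so for fixed $\kappa\le1$,
\[
y(t)w(t)\{w'(t)-\kappa\}=8\varepsilon\Big(\frac{w(t)}{4+t}\Big)^3+(1-\kappa)y(t)w(t).
\]
Both terms increase in $t$, the first because $(4+t)w'\ge4+t\ge w$. This gives (\ref{cs}).\eop

We turn to the case $v_0>0$. In the proofs we rescale so that $v_0=1$, and write $N=V-1$ and $\nu_j(t)=E_tN^j$. Put $D=w'(1+w')+ww''$. Then $(yww')'=yD$ and $(yw)'=y(1+w')$, so (\ref{cs}) is the same as
\begin{equation}\label{int}
\int_{z_1}^{z_2}y(t)\big[D(t)-\kappa(\bz)\{1+w'(t)\}\big]\,dt\ge0.
\end{equation}
Dividing by $z_2-z_1$ and letting $z_1,z_2\to t$, we see that $(S_2)$ implies
\begin{equation}\label{loc}
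D(t)\ge\kappa(t,t)\{1+w'(t)\}.
\end{equation}

\begin{lem}\label{ident}
We have $D=2w'^2+w^2(kh+k')$, and consequently
\begin{equation}\label{D}
D=2w'^2+k^2w^2+\frac{w^2}{h}\big\{\nu_1(\nu_2-\nu_1+3\sigma^2)-(\nu_3-\nu_2)\big\}.
\end{equation}
\end{lem}
\pf By (\ref{wp}) and $hw=1-\varphi$,
\[
D=w'^2+k'w^2+\{w'-\varphi(1-\varphi)+kww'\}.
\]
Substituting $w'=\varphi+kw$ shows that the braces equal $w'^2+kw(1-\varphi)=w'^2+khw^2$. By (\ref{mom}), $kh+k'=k^2+(h\sigma^2-\mu_3)/h$. Now insert $h=1+\nu_1$, $\sigma^2=\nu_2-\nu_1^2$ and $\mu_3=\nu_3-3\nu_1\nu_2+2\nu_1^3$.\eop

\begin{thm}\label{gap}
Suppose that $v_0>0$.
\begin{enumerate}
\item[(i)] If $(M_2)$ holds, then $P(V=v_0)>0$ and $P(v_0<V<2v_0)=0$.
\item[(ii)] If $(S_2)$ holds, then in addition $P(2v_0<V<3v_0)=0$.
\end{enumerate}
\end{thm}
\pf With $v_0=1$ we have $h\to1$, $w\le1$, $w\to1$ and $\varphi(t)\le e^{-t}$.

(i) Fix $\delta\in(0,1)$. By (\ref{low}), there is a small $s>0$ with $1+w(s)>e^{\delta s}$. Hence $w(z)+w(s)\ge e^{\delta s}$ for all $z$ beyond some $z_0>0$. For these $z$, the criterion (\ref{m2}) for $(M_2)$ and (\ref{wp}) give
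\[
e^{\delta s}k(z+s)\le w'(z)\le k(z)+e^{-z}.
\]
So $G(z)=e^{\delta z}k(z)$ satisfies $G(z+s)\le G(z)+e^{-(1-\delta)z}$. As $G$ is bounded on $[z_0,z_0+s]$, summing a geometric series shows that it is bounded on $[z_0,\infty)$. Therefore $\log h(t)=\int_t^\infty k=O(e^{-\delta t})$, and
\[
E(Ne^{-tN})\le\nu_1(t)=h(t)-1=O(e^{-\delta t}).
\]
This is impossible if $P(0<N\le\delta')>0$ for some $\delta'<\delta$. Since $\delta<1$ was arbitrary, $P(0<N<1)=0$. The point $0$ is then isolated in the support of $N$, so it is an atom.

(ii) By (i), each $\nu_j(t)$ is $O(e^{-t})$ as $t\to\infty$, and so are $\sigma^2$, $k$ and $w'$. By (\ref{loc}), $D\ge0$. Since $w^2/h\to1$, identity (\ref{D}) gives
\[
E\{N^2(N-1)e^{-tN}\}\le\nu_3(t)-\nu_2(t)=O(e^{-2t}).
\]
The variable $N^2(N-1)$ is nonnegative, and positive on $\{N>1\}$. Hence $P(1<N<2)=0$.\eop

In particular, an atomless frailty with $(M_2)$ has $v_0=0$, so Corollary \ref{mlc} holds for every atomless frailty as well. The following estimates lead to a converse of Theorem \ref{gap}.

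\begin{lem}\label{est}
Suppose that $v_0=1$, $P(1<V<2)=0$ and $E(V-1)^3\le1/8$. Then
\[
1\le h\le\tfrac98,\qquad \varphi\le w'\le1,\qquad w''\le0,\qquad \kappa(\bz)\le\tfrac38\varphi(z_1)\varphi(z_2)
\]
for every $n$. If also $P(2<V<3)=0$, then $D\ge\frac95\varphi^2$.
\end{lem}
\pf Since $N\in\{0\}\cup[1,\infty)$, we have $P(N>0)\le EN\le EN^3\le1/8$. This gives the bounds on $h$, and also
\[
\varphi(t)\ge\tfrac78e^{-t},\qquad \nu_1\le\nu_2\le\nu_3\le\tfrac17e^{-t},\qquad k\le\nu_2\le\tfrac16\varphi.
\]
As $w\le1-\varphi$, (\ref{wp}) yields $\varphi\le w'\le1$, and so $w(t)\le\min(1,t)$. Also $\mu_3\ge\nu_3-3\nu_1\nu_2\ge0$. Hence $k'\le k^2$ and $w''\le-\varphi+k+k^2\le0$. With $s=\sum_{i\ge3}z_i$,
\[
\kappa\le\tfrac17e^{-z_1-z_2}e^{-s}(2+s)\le\tfrac27\big(\tfrac87\big)^2\varphi(z_1)\varphi(z_2)\le\tfrac38\varphi(z_1)\varphi(z_2).
\]
Under the extra assumption, $N^2(N-1)$ vanishes unless $N\ge2$. So $\nu_3-\nu_2\le\frac17e^{-2t}\le\frac15\varphi^2$, and (\ref{D}) gives $D\ge2\varphi^2-\frac15\varphi^2$.\eop

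\begin{thm}\label{suff}
Suppose that $v_0>0$ and $E(V/v_0-1)^3\le1/8$. Then for every $n\ge2$:
\begin{enumerate}
\item[(i)] $(M_n)$ holds if and only if $V\in\{v_0\}\cup[2v_0,\infty)$ almost surely;
\item[(ii)] $(S_n)$ holds if and only if $V\in\{v_0,2v_0\}\cup[3v_0,\infty)$ almost surely.
\end{enumerate}
\end{thm}
\pf Necessity follows from Theorem \ref{gap} and Lemma \ref{crit}(iv). For sufficiency in (i), Lemma \ref{est} gives $\kappa\le\varphi(z_1)\le w'(z_1)$.

For (ii) it remains to check (\ref{int}). Let $u_i=\varphi(z_i)$, so that $u_1\ge u_2$, and put $\Delta=(1-u_2)(u_1-u_2)$. The substitution $u=\varphi(t)$ gives $y\,dt=-(1-u)\,du/(hu^2)$. By Lemma \ref{est},
\begin{align*}
\int_{z_1}^{z_2}yD\,dt&\ge\frac95\cdot\frac89\int_{u_2}^{u_1}(1-u)\,du\ge\frac45\Delta,\\
\kappa\int_{z_1}^{z_2}y(1+w')\,dt&\le2\kappa(1-u_2)\int_{u_2}^{u_1}\frac{du}{u^2}=\frac{2\kappa\Delta}{u_1u_2}\le\frac34\Delta.
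\end{align*}
So (\ref{int}) holds.\eop

\begin{coro}\label{supp}
A closed set $A\subseteq[0,\infty)$ is the support of a frailty having $(S_n)$ for all $n$ if and only if either $A=[0,\infty)$, or
\[
v\in A\subseteq\{v,2v\}\cup[3v,\infty)\quad\text{for some }v>0.
\]
\end{coro}
\pf Necessity, and the case $A=[0,\infty)$, follow from Corollary \ref{mlc} and Theorem \ref{gap}. In the other case, put positive weights on a countable dense subset of $A\setminus\{v\}$, so small that $E(V/v-1)^3\le1/8$ when the remaining mass is placed at $v$. Then apply Theorem \ref{suff}.\eop

For geometric frailties no moment bound is needed.

\begin{thm}\label{geo}
The generators (\ref{amh}) have the property $(S_n)$ for all $n$ and all $\theta\in[0,1)$.
\end{thm}
\pf Here $y=(e^t-1)/(1-\theta)$, $w=1-e^{-t}$ and $k=\theta/(e^t-\theta)\le1/(e^t-1)$. Put $q_i=e^{-z_i}$ and $s=\sum_{i\ge3}z_i$. Using $w(t)\le t$, $e^s\ge1+s$ and $2-q_1-q_2\ge1-q_1q_2$, we get
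\[
\kappa\le q_1q_2\,\frac{2-q_1-q_2+s}{1-q_1q_2+s}\le q_1q_2\,\frac{2-q_1-q_2}{1-q_1q_2}.
\]
The right side is at most $q_1=w'(z_1)$, because $(1-q_2)^2\ge0$. So $(M_n)$ holds. Next, $(1-\theta)y(z_i)w(z_i)\{w'(z_i)-\kappa\}=(1-q_i)^2(1-\kappa/q_i)$. The value for $i=2$ minus the value for $i=1$ is
\[
(q_1-q_2)\Big\{2-q_1-q_2-\kappa\,\frac{1-q_1q_2}{q_1q_2}\Big\}.
\]
This is nonnegative for $z_1\le z_2$, which is (\ref{cs}).\eop

Some restriction on the weights is nevertheless needed in Theorem \ref{suff}.

\begin{counterexample}\normalfont
Let $P(V=1)=p$ and $P(V=2)=1-p$. Take $s=3$ and $z=\log(1/p)-3$, and let $p\to0$. The reweighted odds of $1$ against $2$ tend to $e^{-3}$ at $z$, and to $1$ at $z+s$. Hence
\[
k(z+s)\to\tfrac16,\qquad \liminf w(z)\ge\tfrac12,\qquad \limsup w'(z)\le e^{-3}<\tfrac1{12}.
\]
So (\ref{m2}), and with it $(M_2)$, fails for small $p$.\eop
\end{counterexample}

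The mechanism behind the second gap also acts on log-concave generators. Theorem 3.3 in the arXiv version of \cite{pkp} asserts $(S_n)$ when $\varphi$ is log-concave and $-w$ is decreasing and either concave or convex. No positive generator meets the concave alternative, since it makes $w$ unbounded, while log-concavity gives $w(t)\le1/h(1)$ for $t\ge1$. The convex alternative is not sufficient, as the next example shows. None of our proofs uses that theorem.

\begin{counterexample}\normalfont
Let $h(t)=1-\varepsilon(2e^{-t}-e^{-3t/2})$ and $\varphi(t)=\exp(-\int_0^th)$, with $\varepsilon>0$ small. Then $h'>0$, so $\varphi$ is log-concave. Also $\varphi''=(h^2-h')\varphi>0$, so $\varphi$ generates a bivariate copula. Uniformly in $t$, we have $\varphi\ge e^{-t}$, $h\ge1/2$, $w\le2$, and $k,k'=O(\varepsilon e^{-t})$. By (\ref{wp}), $-w$ is decreasing and convex for small $\varepsilon$.

The derivations of (\ref{loc}) and of the first identity in Lemma \ref{ident} do not use the frailty representation. As $t\to\infty$, we have $w\to1$, both $w'^2$ and $\kappa(t,t)$ are $O(e^{-2t})$, and
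\[
kh+k'=-(h'+h'')+O(e^{-2t})=-\tfrac34\varepsilon e^{-3t/2}+O(e^{-2t}).
\]
So (\ref{loc}) fails for large $t$, and $(S_2)$ does not hold.\eop
\end{counterexample}

\section{Parallel systems with PO components and a shared frailty}

For parallel systems with $v_0=0$, two components already determine the frailty up to scale.

\begin{thm}\label{par}
Suppose that $v_0=0$ or that $V$ has no atoms. Then for every $n\ge2$, $(P_n)$ holds if and only if $V$ is exponential.
\end{thm}
\pf If $V$ is exponential, then $y$ is linear and $X_{n:n}$ follows the PO model with odds ratio $\sum_i\alpha_i$. Since $\ba\wm\bb$ implies $\sum_i\alpha_i\le\sum_i\beta_i$, the ratio $F_{Y_{n:n}}/F_{X_{n:n}}$ decreases in $\tau$. So $(P_n)$ holds.

Conversely, $(P_n)$ implies $(P_2)$ and $(M_2)$ by Lemma \ref{crit}. In the atomless case, Theorem \ref{gap} then gives $v_0=0$. By Theorem \ref{main}, $y(t)/t$ is decreasing, so $y$ is subadditive.

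Now fix $z_1,z_2>0$, a time $x$ with $\tau(x)=1$, and $\beta_i=y(z_i)$. For small $\varepsilon>0$ we have $\ba=(\varepsilon,\beta_1+\beta_2-\varepsilon)\wm\bb$. The ratio $F_{Y_{2:2}}/F_{X_{2:2}}$ increases to $1$, so $F_{Y_{2:2}}(x)\le F_{X_{2:2}}(x)$. Letting $\varepsilon\to0$ gives
\[
\frac1{1+y(z_1+z_2)}\le\frac1{1+y(z_1)+y(z_2)}.
\]
Thus $y$ is also superadditive. Being additive and continuous, it is linear, and $V$ is exponential.\eop

When $v_0>0$, only the first gap is forced.

\begin{thm}\label{par2}
Suppose that $v_0>0$, and let $n\ge2$.
\begin{enumerate}
\item[(i)] If $(P_n)$ holds, then $P(V=v_0)>0$ and $P(v_0<V<2v_0)=0$.
\item[(ii)] If $P(v_0<V<2v_0)=0$ and $E(V/v_0-1)^3\le1/8$, then $(P_n)$ holds.
\item[(iii)] The generators (\ref{amh}) have the property $(P_n)$ for all $\theta\in[0,1)$.
\end{enumerate}
\end{thm}
\pf Part (i) follows from Lemma \ref{crit} and Theorem \ref{gap}(i). In (ii) and (iii), take $v_0=1$. Then $(M_n)$ holds by Theorems \ref{suff} and \ref{geo}, so $w'(z_i)-\kappa\ge0$. Moreover $w'$ is decreasing and at most $1$, by Lemma \ref{est} in case (ii), and because $w'=e^{-t}$ in case (iii). Since $(w/y)'=(w'-1)/y$, the function $w/y$ is decreasing too. Both nonnegative factors in (\ref{cp}) are therefore at least as large at $z_1$ as at $z_2$.\eop

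The argument of Corollary \ref{supp} now gives the following.

\begin{coro}
For every $n\ge2$, a closed set $A\subseteq[0,\infty)$ is the support of a frailty having $(P_n)$ if and only if either $A=[0,\infty)$, or $v\in A\subseteq\{v\}\cup[2v,\infty)$ for some $v>0$.
\end{coro}

\section{Applications}

Under a frailty without $(M_2)$, replacing a component of some two-component series system by one with a lower hazard rate raises the hazard rate of the system at some age. The following consequence of Section 3 makes such frailties easy to recognize.

\begin{thm}\label{appl}
Suppose that $V$ has no atoms and that $(M_2)$ holds. Then $E(1/V)=\infty$, and Kendall's tau of the bivariate copula $K_\varphi$ is at least $1/3$. The value $1/3$ is attained by the exponential frailty.
\end{thm}
\pf By Theorem \ref{gap}, $v_0=0$. By (\ref{sand}), $\varphi(t)\sim1/(ct^a)$ with $a\le1$, so $E(1/V)=\int_0^\infty\varphi=\infty$. Subadditivity of $y$ gives $K_\varphi(u,v)\ge uv/(u+v-uv)$. The right side is the Clayton copula with parameter $1$, which belongs to the exponential frailty and has Kendall's tau $1/3$. Kendall's tau is monotone in the pointwise order of copulas \cite[Chapter 5]{nelsen}.\eop

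The inverse Gaussian, lognormal and nondegenerate positive stable laws, and the gamma laws with shape above $1$, all have $E(1/V)<\infty$. A gamma law with shape $a<1$ has finite mean and $y(t)\sim ct^a$, contrary to the last assertion of Theorem \ref{main}. All these frailties therefore fail $(M_2)$, and hence fail $(S_n)$ and $(P_n)$ for every $n$. In terms of copulas, both comparisons fail for every Gumbel copula other than independence. Among Clayton copulas with positive parameter, they hold only at parameter $1$.

For a numerical instance, take $\varphi(t)=(1+t)^{-2}$, and let $x$ be a median of the baseline. Raising the odds ratios from $(1/15,1/80)$ to $(1/15,1/15)$ moves $\bz$ from $(3,8)$ to $(3,3)$. It raises $R$, which is proportional to the hazard rate of the series system at $x$, from $455/432\approx1.053$ to $15/14\approx1.071$.

Frailties that count risk factors behave differently, since a law on the positive integers with $v_0=1$ has both gaps automatically. By Theorems \ref{suff} and \ref{par2}, both comparisons hold at all sizes for any such law with $E(V-1)^3\le1/8$. This includes shifted Poisson frailties and the logarithmic frailties of Frank copulas, for sufficiently small positive parameters. By Theorems \ref{geo} and \ref{par2}, both comparisons also hold for the Ali--Mikhail--Haq copulas throughout $0\le\theta<1$.

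\end{document}
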